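# Beyond the small-ball rate: trimmed local polynomial regression for censored data and log-concave curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trimmed regression of a right-censored response on a Hilbert-valued covariate, when a fraction $\varepsilon$ of the observations comes from an arbitrary law. The covariate is log-concave, as every Gaussian process is, and its covariance eigenvalues are of order $j^{-\alpha}$. The regression operator is bounded and has Hölder smoothness $s$, where either $0<s\le1$ and $\alpha>1$, or $1<s\le2$ and $\alpha>3/2$. Under independent censoring, sufficient follow-up and an identifiability condition, a trimmed local polynomial estimator of degree about $\log n$ has integrated squared error
$$O\big((\log n)^{-\alpha s-\min(s,1)}+\varepsilon\big)$$
almost completely. It uses no knowledge of the design, $\alpha$, $s$ or $\varepsilon$. The usual small-ball bounds give at best $(\log n)^{-\alpha s+s}$. The first term is minimax for every such design, and the second cannot be improved over the class of these designs. The main tool is a dimension-free Jackson inequality for compactly supported log-concave measures.

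## 1. Introduction

Nonparametric regression on a random curve $X$ is usually analysed through the small-ball probability $\phi_x(h)=P(\|X-x\|\le h)$. An operator of smoothness $s$ produces a bias of order $h^s$, and the bandwidth must satisfy $n\phi_x(h)\to\infty$.

Trimming protects a regression fit by discarding large residuals (see [2]), and Kaplan–Meier weights correct it for censoring (see [3]). Local linear methods for curves were developed in [4–6]. The paper [1] combines these three ideas and states the almost complete rate $h^b+\sqrt{\log n/(n\phi_x(h))}$ under a Hölder condition. This is also the rate of a local constant fit. The numerical work in [1] measures the mean squared error on new curves in the presence of outliers. This raises two questions: how small can that error be, and can local modelling improve its order?

Lower bounds of small-ball type are known at a fixed curve [7], and for the least favourable design on a set of given entropy [8]. They do not determine the integrated error under a given design. Local polynomials of growing degree reach polynomial rates for supersmooth operators [9].

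The closest results concern Lipschitz maps and uncontaminated data. Adcock, Griebel and Maier [10] study Hermite approximation under Gaussian measures. Liu [11] obtains sharp integrated minimax rates under product measures. Bizeul and Klartag [12] study polynomial estimators and entropy under isotropic log-concave laws in finite dimension. We therefore claim no novelty for the rate when $s=1$, the scores are independent and the data are clean. General contamination bounds in terms of entropy can be found in [13, 14].

To our knowledge, the integrated minimax rate has not been determined for log-concave curves with dependent scores, nor for Hölder smoothness $1<s\le2$ under a Gaussian design. We determine it for the polynomial spectra described in the abstract. The mechanism is that, on a convex cell of radius $h$, polynomials of degree $k$ approximate a Lipschitz function to order $h/k$ in quadratic mean. Their coefficients have size $e^{O(k)}$ in every dimension, so a degree of order $\log n$ is affordable.

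Section 2 defines the estimator. Section 3 gives the assumptions and results, and Section 4 gives examples. The proofs are in Section 5, and Section 6 concludes.

## 2. The trimmed local polynomial estimator

Let $X$ have law $\mu$ on a separable infinite-dimensional Hilbert space $\mathbb H$. The derivative-based semi-metrics of [1] are covered by taking $X$ to be the derivative of the curve. Let $Y$ be the response and $C$ the censoring time. Put
$$T=\min(Y,C),\qquad \delta=\mathbb 1_{\{Y\le C\}},\qquad G(t)=P(C\ge t).$$
Write $P$ for the law of $(X,T,\delta)$. We observe $n$ independent triples $(X_i,T_i,\delta_i)$ with law
$$P_\varepsilon=(1-\varepsilon)P+\varepsilon Q,\qquad 0\le\varepsilon\le1/2,$$
where $Q$ is arbitrary. Thus curves, times and indicators may all be corrupted. Both $\varepsilon$ and $Q$ may depend on $n$.

Fix a trimming level $q>0$. The primitive of the score $y\mathbb 1_{\{|y|\le q\}}$ used in [1] is
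$$\rho(y)=\tfrac12\min(y^2,q^2).$$
The trimmed regression $\theta(x)$ minimizes $\Gamma_x(t)=E[\rho(Y-t)\mid X=x]$. We normalize the response so that $|\theta|\le1$.

Order the times as $T_{(1)}\le\dots\le T_{(n)}$, breaking ties arbitrarily, with indicators $\delta_{[i]}$. The left-continuous Kaplan–Meier estimator
$$G_n(t)=\prod_{i:\,T_{(i)}<t}\Big(1-\frac{1-\delta_{[i]}}{n-i+1}\Big)$$
is positive at every $T_i$.

On a Hilbert or Euclidean space, let $\mathcal P(k,B)$ be the set of polynomials
$$p(v)=\sum_{l=0}^k\langle a_l,v^{\otimes l}\rangle,\qquad \sum_{l=0}^k\|a_l\|^2\le B^2,$$
where tensors carry the Hilbert–Schmidt norm.

Put $M=\lceil\sqrt n\rceil$. Let $V_1,\dots,V_M$ be the Voronoi cells of $X_1,\dots,X_M$, with ties given to the smallest index. These cells are convex. Let $\mathcal F_n$ consist of the functions which, on each $V_i$, have the form
$$f(x)=\operatorname{clip}\Big(p_i\Big(\frac{x-X_i}{h_i}\Big)\Big)\mathbb 1_{\{\|x-X_i\|\le h_i\}}.$$
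Here clip is the projection onto $[-1,1]$, $p_i\in\mathcal P(\lceil\log n\rceil,n^{1/8})$, and $h_i\in[1/n,1]$ is a power of $2$. Our estimator is any measurable solution of
$$\widehat\theta\in\arg\min_{f\in\mathcal F_n}\ \sum_{i>M}\frac{\delta_i}{G_n(T_i)}\,\rho\big(T_i-f(X_i)\big).\tag{1}$$

Problem (1) splits into one problem per cell and also selects the bandwidths. For a given bandwidth, the coefficients can be projected onto the span of the observed vectors $(v^{\otimes l})_l$. The problem is then finite-dimensional and compact, so a solution exists.

## 3. Assumptions and main results

A probability $\mu$ is log-concave if $\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t$ for all compact sets $A,B$ and $0<t<1$. This property is preserved by continuous affine maps, by convolution and by conditioning on a convex set. It implies finite moments of all orders (see [15]).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $X$, with orthonormal eigenvectors $e_j$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

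The class $\Theta_s$ consists of the functions $\theta:\mathbb H\to[-1,1]$ such that:

- if $0<s\le1$, then $|\theta(x)-\theta(y)|\le\|x-y\|^s$;
- if $1<s\le2$, then $\theta$ is Fréchet differentiable, $\|\nabla\theta\|\le1$ and $\|\nabla\theta(x)-\nabla\theta(y)\|\le\|x-y\|^{s-1}$.

We use the following hypotheses, with constants $A,\kappa>0$.

**(H1)** The law $\mu$ is log-concave, and $\lambda_j\le Aj^{-\alpha}$ for all $j$, where $\alpha>1$.

**(H2)** $\theta\in\Theta_s$ with $0<s\le2$. If $s>1$, then $\alpha>3/2$.

**(H3)** For $\mu$-almost every $x$ and all $|v|\le2$,
$$\Gamma_x(\theta(x)+v)-\Gamma_x(\theta(x))\ge\kappa v^2.$$

**(H4)** $C$ is independent of $(X,Y)$, the laws of $Y$ and $C$ are continuous, and $P(T\ge1+q)\ge\kappa$.

Set
$$r_n=(\log n)^{-\alpha s-\min(s,1)}.$$

**Theorem 3.1.** *Under (H1)–(H4), there are $K,c>0$, depending only on $A,\alpha,s,q,\kappa$, such that for every $n\ge3$, $\varepsilon$ and $Q$,*
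$$\mathbb P\big(\|\widehat\theta-\theta\|_\mu^2>K(r_n+\varepsilon)\big)\le K\exp(-cn^{1/8}).$$
*In particular, $\|\widehat\theta-\theta\|_\mu^2=O(r_n+\varepsilon)$ almost completely and in expectation.*

The next bounds apply even to estimators that know the design.

**Theorem 3.2.** *Let $0<s\le2$ and $Y=\theta(X)+\xi$, where $X,\xi,C$ are independent with fixed laws and $\mu$ is log-concave. Let $\widetilde\theta$ be any estimator.*

*(a) There are absolute constants $K_0,c>0$ such that, if $n\ge3$, $d=\lceil K_0\log n\rceil$ and $0<\lambda_d\le1$, then for uncontaminated data*
$$\sup_{\theta\in\Theta_s}E\|\widetilde\theta-\theta\|_\mu^2\ge c\,\lambda_d^{\,s}\,d^{-\min(s,1)}.$$
*This remains true without noise and without censoring.*

*(b) If $\langle X-EX,e_1\rangle$ has a Laplace law, then*
$$\sup_{\theta\in\Theta_s}\sup_QE\|\widetilde\theta-\theta\|_\mu^2\ge c'\varepsilon,$$
*where $c'>0$ depends only on $\lambda_1$.*

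Since $Q=P$ is allowed, the two theorems give the following.

**Corollary 3.3.** *In the model of Theorem 3.2, suppose that (H3) and (H4) hold uniformly over $\Theta_s$. Let $0<s\le1$ and $\alpha>1$, or $1<s\le2$ and $\alpha>3/2$.*

1. *For every log-concave design with $\lambda_j\asymp j^{-\alpha}$, and $\varepsilon=O(r_n)$, the minimax integrated squared risk is of order $r_n$.*
2. *Over all designs satisfying (H1), the minimax risk is of order $r_n+\varepsilon$ for $0\le\varepsilon\le1/2$.*

*The estimator (1) attains both orders.*

The upper bound rests on an approximation theorem of independent interest. Hessians are measured in Hilbert–Schmidt norm.

**Theorem 3.4.** *Let $\nu$ be a centred log-concave probability supported in the unit ball of $\mathbb R^N$. Let $m\in\{1,2\}$, $f\in C^m(\mathbb R^N)$, and let $k\ge1$ be an integer. There is a polynomial*
$$p\in\mathcal P\Big(k,\ 2e^k\sum_{l=0}^m\|\nabla^lf\|_\nu\Big)$$
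*such that, for an absolute constant $K$,*
$$\|f-p\|_\nu\le Kk^{-m}\|\nabla^mf\|_\nu .$$

## 4. Examples

### 4.1. Designs and errors

Log-concave designs include Gaussian processes, Gaussian processes conditioned on a convex constraint of positive probability, and series with jointly log-concave scores. The scores need not be independent.

Hypothesis (H3) holds if $Y=\theta(X)+\xi$, where $\xi$ is independent of $X$ and has a continuous symmetric density $g$ that decreases strictly on $[0,\infty)$. Indeed, $\Lambda(v)=E\rho(\xi-v)$ is even and satisfies
$$\Lambda'(v)=\int_0^qy\,[g(y-v)-g(y+v)]\,dy>0\quad(v>0),$$
$$\Lambda''(0)=P(|\xi|\le q)-2qg(q)>0.$$
Gaussian and Cauchy errors are both covered.

### 4.2. Comparison with the small-ball rate

Suppose that $\mu$ is log-concave and $\lambda_j\asymp j^{-\alpha}$. Fact (F3) below, applied to the first $d$ standardized scores, gives $\phi_x(c_1\sqrt{d\lambda_d})\le e^{-d}$ for every $x$. The requirement $n\phi_x(h)\ge1$ therefore forces $h^{2s}\gtrsim(\log n)^{-(\alpha-1)s}$.

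Table 4.1: the exponent $a$ in the squared error $(\log n)^{-a}$.

| Covariate in $L^2[0,1]$ | $s$ | Small-ball bound | Minimax |
|---|---|---|---|
| Brownian motion ($\alpha=2$) | 1 | 1 | 3 |
| Brownian motion | 2 | 2 | 5 |
| Integrated Brownian motion ($\alpha=4$) | 1 | 3 | 5 |
| Integrated Brownian motion | 2 | 6 | 9 |

There is no conflict with pointwise lower bounds, whose least favourable operator depends on the point.

The eigenvalue condition alone is not sufficient. Let $s\le1$ and $X=\sum_j\pm j^{-\alpha/2}e_j$ with independent fair signs. Put $d=\lceil\log_2(2n)\rceil$, and assign independent values $\pm\frac12d^{-\alpha s/2}$ to the patterns of the first $d$ signs. Every assignment extends to a member of $\Theta_s$ by McShane's formula and clipping. A new curve has an unseen pattern with probability at least $1/2$, so the risk is at least of order $(\log n)^{-\alpha s}$.

## 5. Proofs

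We use four known results. Euclidean norms are written $|\cdot|$.

**(F1)** (Brascamp–Lieb [16].) If $\nu$ is log-concave on $\mathbb R^N$ and the probability $\nu'$ is proportional to $e^{-|x-y|^2/(2t)}\nu(dx)$, then $\operatorname{Var}_{\nu'}g\le t\int|\nabla g|^2d\nu'$ for $g\in C^1$.

**(F2)** (Paouris' inequality, see [17].) A centred log-concave vector $Z$ with covariance $\Sigma$ satisfies
$$(E|Z|^p)^{1/p}\le K\big(\sqrt{\operatorname{tr}\Sigma}+p\sqrt{\|\Sigma\|_{\rm op}}\big),\qquad p\ge1,$$
with $K$ absolute.

**(F3)** (Slicing theorem, Klartag–Lehec [18].) A log-concave vector $\zeta\in\mathbb R^d$ with identity covariance has density at most $K^d$, with $K$ absolute. By the volume formula for a ball, there is then an absolute $c_1>0$ such that $P(|\zeta-y|\le c_1\sqrt d)\le e^{-d}$ for all $y$.

**(F4)** (Wells [19], Le Gruyer [20].) Let $S\subset\mathbb R^N$, $f:S\to\mathbb R$ and $b:S\to\mathbb R^N$. Suppose that, on $S$,
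$$|f(y)-f(x)-\langle b(x),y-x\rangle|\le L|x-y|^2,\qquad|b(x)-b(y)|\le L|x-y|.$$
Then there is $g\in C^1(\mathbb R^N)$ with $g=f$ and $\nabla g=b$ on $S$, and $\operatorname{Lip}(\nabla g)\le KL$, with $K$ absolute.

Constants in $\lesssim$ are absolute in Sections 5.1 and 5.3. In Section 5.2 they may depend on $A,\alpha,s,q,\kappa$.

### 5.1. Proof of Theorem 3.4

Let $U\sim\nu$, let $(B_t)$ be an independent standard Brownian motion, and put
$$U_t=U+B_t,\qquad\mathcal G_t=\sigma(U_r:r\ge t).$$
The conditional law of $U$ given $\mathcal G_t$ is the measure $\nu'$ of (F1) with $y=U_t$. For a bounded function $u$, set
$$a(t)=E\big(E[u(U)\mid\mathcal G_t]\big)^2.$$
The following lemma is due to Klartag and Putterman [21]. We include its short proof.

**Lemma 5.1.** *If $\|u\|_\nu\le1$, then $a(t)\le a(t_0)^{t/t_0}$ for $0<t\le t_0$.*

*Proof.* Let $\varphi_t$ be the $N(0,tI)$ density, $g_t=\nu*\varphi_t$ and $u_t=((u\nu)*\varphi_t)/g_t$. Then $a(t)=\int u_t^2g_t$, which is positive unless $u=0$ almost everywhere.

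Since $\nu$ has compact support, the spatial derivatives of $u_t$ are bounded, $\nabla\log g_t$ grows at most linearly, and $g_t$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

Put $\mathcal L=\Delta+\nabla\log g_t\cdot\nabla$ and $\square=\mathcal L-\frac12\Delta$. The heat equation gives
$$\partial_tu_t=\square u_t,\qquad\frac d{dt}\int w_tg_t=\int(\partial_tw_t-\square w_t)g_t .$$
Let $J=-\langle\nabla^2\log g_t\,\nabla u_t,\nabla u_t\rangle$. It is nonnegative because $g_t$ is log-concave. Taking $w_t=u_t^2$ and then $w_t=|\nabla u_t|^2$ yields
$$a'=-\int|\nabla u_t|^2g_t=\int u_t(\mathcal Lu_t)g_t,\qquad a''=\int\big(\|\nabla^2u_t\|^2+2J\big)g_t .$$
Bochner's formula gives
$$\int(\mathcal Lu_t)^2g_t=\int(\|\nabla^2u_t\|^2+J)g_t\le a''.$$
By Cauchy–Schwarz, $(a')^2\le aa''$, so $\log a$ is convex. Since $a(0+)\le1$, the claim follows. ∎

*Step 1: reduction by duality.* Put $L=\|\nabla^mf\|_\nu$. On the unit ball, the weight $e^{-|x|^2/2}$ varies by a factor less than $2$. Hence (F1) implies $\operatorname{Var}_\nu g\le2\|\nabla g\|_\nu^2$.

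Subtract $\int f\,d\nu$ from $f$, and if $m=2$ also subtract $\langle\int\nabla f\,d\nu,x\rangle$. The remainder $f_0$ satisfies $\|f_0\|_\nu\le2L$ and $\|\nabla f_0\|_\nu\le2L$. It suffices to approximate $f_0$ from $\mathcal P(k,2e^kL)$.

Write $m_l=\int u(x)x^{\otimes l}d\nu(x)$ and $\mathfrak m(u)^2=\sum_{l\le k}\|m_l\|^2$. Convex duality gives
$$\operatorname{dist}\big(f_0,\mathcal P(k,2e^kL)\big)=\sup_u\Big\{\int f_0u\,d\nu-2e^kL\,\mathfrak m(u)\Big\},$$
where $u$ ranges over bounded functions with $\|u\|_\nu\le1$. The bracket is nonpositive when $\mathfrak m(u)>e^{-k}$. We must therefore prove that
$$\mathfrak m(u)\le e^{-k}\quad\Longrightarrow\quad\Big|\int f_0u\,d\nu\Big|\lesssim Lk^{-m}.\tag{2}$$

*Step 2: decay of $a$.* Put $t_0=10/k$. As $\nu$ is centred, Jensen's inequality gives $g_{t_0}\ge e^{-1/(2t_0)}\varphi_{t_0}$. We now use the Gaussian calculation familiar from moment comparison for mixtures [22]:
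$$a(t_0)\le e^{1/(2t_0)}\iint u(x)u(x')e^{\langle x,x'\rangle/t_0}\,d\nu(x)\,d\nu(x')
=e^{k/20}\sum_{l\ge0}\frac{(k/10)^l}{l!}\|m_l\|^2 .$$
The terms with $l\le k$ sum to at most $e^{k/10-2k}$. Since $\|m_l\|\le1$, the others sum to at most $e^{-k+ek/10}$. Thus $a(t_0)\le2e^{-k/2}$, and Lemma 5.1 gives
$$a(t)\le2e^{-k^2t/20},\qquad0<t\le t_0.\tag{3}$$

*Step 3: testing against affine functions.* Let $\ell$ be an affine function with slope $b$ and bounded $\mathcal G_t$-measurable coefficients. The vector $W=2B_{t/2}-B_t$ has law $N(0,tI)$ and is independent of $(U,\mathcal G_t)$. Also, $U+W=2U_{t/2}-U_t$ is $\mathcal G_{t/2}$-measurable. Hence
$$|E\,\ell(U)u(U)|=|E\,\ell(U+W)u(U)|\le\big(\|\ell(U)\|_2+\sqrt t\,\|b\|_2\big)\sqrt{a(t/2)}.\tag{4}$$

*Step 4: summation.* Define
$$\pi_t(x)=E[f_0(U)\mid\mathcal G_t]+\langle b_t,\,x-E[U\mid\mathcal G_t]\rangle,$$
where $b_t=0$ if $m=1$, and $b_t=E[\nabla f_0(U)\mid\mathcal G_t]$ if $m=2$.

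For $m=2$, applying (F1) to each partial derivative gives $\|\nabla f_0(U)-b_t\|_2\le\sqrt tL$. In both cases, (F1) then gives
$$\|f_0(U)-\pi_t(U)\|_2\le t^{m/2}L .$$
With $t_j=2^{-j}t_0$, we therefore have in $L^2$
$$f_0(U)=\pi_{t_0}(U)+\sum_{j\ge1}(\pi_{t_j}-\pi_{t_{j-1}})(U).$$
Apply (4) to the term of index $j$, with $t=t_j$. The first factor in (4) is $\lesssim L$ for $j=0$, and $\lesssim t_j^{m/2}L$ for $j\ge1$. By (3),
$$\Big|\int f_0u\,d\nu\Big|\lesssim Le^{-k/8}+L\sum_{j\ge1}t_j^{m/2}e^{-k^2t_j/80}\lesssim Lk^{-m}.$$
This proves (2) and the theorem. ∎

### 5.2. Proof of Theorem 3.1

The loss is at most $4$. We may therefore assume that $n$ is large and that $\varepsilon$ is smaller than a fixed constant. The theorem follows from two lemmas.

**Lemma 5.2.** *Under (H1) and (H2), with probability at least $1-n\exp(-n^{1/8}/2)$ there is $f^*\in\mathcal F_n$ with $\|f^*-\theta\|_\mu^2\lesssim r_n$.*

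*Proof.* Choose
$$0\le\beta<\gamma<(\alpha-1)/2,$$
with $\beta=0$ if $s\le1$ and $\beta>1/4$ if $s>1$. This is the only use of $\alpha>3/2$. Let $k=\lfloor c_0\log n\rfloor$, where $c_0\in(0,1]$ is a small constant, and put $\omega_j=\max(1,j/k)$.

*Step 1: convex cells carrying most of the mass.* Let $v_j=\min(j,k)^\alpha\omega_j^{2\gamma}$. Then $\sum_jv_j\lambda_j\lesssim k$ and $\sup_jv_j\lambda_j\le A$. Apply (F2) with $p=\sqrt k$ to finite projections, and then Markov's inequality. For a suitable constant $A_1$, the convex set
$$\mathcal C=\Big\{EX+\sum_jx_je_j:\ \sum_jv_jx_j^2\le A_1k\Big\}$$
has mass at least $1-e^{-\sqrt k}$.

Put $r^2=A_1k^{1-\alpha}$. On $\mathcal C$ we have $\sum_{j>k}\omega_j^{2\gamma}x_j^2\le r^2$. The first $k$ coordinates lie in an ellipsoid with semi-axes $r(k/j)^{\alpha/2}$. By a volume comparison, this ellipsoid is covered by at most
$$3^k\prod_{j\le k}(k/j)^{\alpha/2}\le(3e^{\alpha/2})^k$$
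balls of radius $r$. For small $c_0$, we can thus partition $\mathcal C$ into at most $n^{1/4}$ pieces of diameter at most $3r$.

With the stated probability, each piece of mass at least $n^{-3/8}$ contains one of $X_1,\dots,X_M$. The other pieces have total mass at most $n^{-1/8}$. Let $h\in[3r,6r)$ be a power of $2$; it is an admissible bandwidth for large $n$. The disjoint convex sets
$$W_i=V_i\cap\{x:\|x-X_i\|\le h\}\cap\mathcal C$$
then cover all but $e^{-\sqrt k}+n^{-1/8}$ of the mass. This holds wherever the corrupted centres lie.

*Step 2: rescaling a cell.* Fix $W_i$ of positive mass, and let $\bar x$ be the mean of $\mu(\cdot\mid W_i)$. For $x,x'\in W_i$,
$$\sum_j\omega_j^{2\gamma}\langle x-x',e_j\rangle^2\le4h^2+4r^2\le9h^2 .$$
By convexity, the coordinates of $y=(x-\bar x)/(3h)$ satisfy
$$\sum_j\omega_j^{2\gamma}y_j^2\le1 .\tag{5}$$
For an integer $N$, put
$$w=(\omega_j^\beta y_j)_{j\le N},\qquad Dw=3h\sum_{j\le N}\omega_j^{-\beta}w_je_j.$$
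Under $\mu(\cdot\mid W_i)$, the law $\nu$ of $w$ satisfies the assumptions of Theorem 3.4.

Let $\vartheta=\theta(\bar x+\cdot)$ on the span of $e_1,\dots,e_N$. By (5), $\|x-\bar x-Dw\|\le3h\omega_N^{-\gamma}$. We can therefore fix $N$ so large that $|\theta(x)-\vartheta(Dw)|\le e^{-k}$ on $W_i$.

*Step 3: polynomial approximation.* The functions constructed in this step can be mollified without increasing their derivative bounds, and with an arbitrarily small change in their values. We do so before applying Theorem 3.4.

Suppose first that $s\le1$. Put $\eta=h/k$ and
$$g(z)=\inf_{z'}\{\vartheta(z')+\eta^{s-1}|z-z'|\}.$$
Then $g$ is $\eta^{s-1}$-Lipschitz and $|g-\vartheta|\le\eta^s$. Theorem 3.4 with $m=1$, applied to $g\circ D$, gives a polynomial $p$ with
$$\|\vartheta\circ D-p\|_\nu\lesssim\eta^s+\eta^{s-1}h/k\lesssim(h/k)^s.$$

Suppose now that $s>1$, and put $\eta=h/\sqrt k$. On a maximal $\eta$-separated set, the pair $(\vartheta,\nabla\vartheta)$ satisfies (F4) with $L=\eta^{s-2}$. Every point is within $\eta$ of that set, so the extension $g$ satisfies
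$$\operatorname{Lip}(\nabla g)\lesssim\eta^{s-2},\qquad|\nabla(\vartheta-g)|\lesssim\eta^{s-1},\qquad|\vartheta-g|\lesssim\eta^s.$$
For a symmetric matrix $H$ and $d_j=3h\omega_j^{-\beta}$,
$$\sum_{j,l}d_j^2d_l^2H_{jl}^2\le\|H\|_{\rm op}^2\sum_jd_j^4\lesssim\|H\|_{\rm op}^2\,h^4k,$$
because $\beta>1/4$. Hence $\|\nabla^2(g\circ D)\|\lesssim\eta^{s-2}h^2\sqrt k$.

Apply Theorem 3.4 with $m=1$ to $(\vartheta-g)\circ D$, and with $m=2$ to $g\circ D$. The sum $p$ of the two polynomials satisfies
$$\|\vartheta\circ D-p\|_\nu\lesssim\frac{\eta^{s-1}h}{k}+\frac{\eta^{s-2}h^2\sqrt k}{k^2}\lesssim h^sk^{-(s+1)/2}.$$

Since $h^2\asymp k^{1-\alpha}$, the squared error is $\lesssim r_n$ in both cases. All the derivative norms in these applications of Theorem 3.4 are $\lesssim k$. Thus $p\in\mathcal P(k,B)$ with $B\lesssim ke^k$.

*Step 4: return to the original variable.* For an ordered tuple $\mathbf j=(j_1,\dots,j_l)$, write $y_{\mathbf j}=\prod_a y_{j_a}$ and $\omega_{\mathbf j}=\prod_a\omega_{j_a}$. Then
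$$p(w)=\sum_{\mathbf j}a_{\mathbf j}\omega_{\mathbf j}^\beta y_{\mathbf j},\qquad\sum_{\mathbf j}a_{\mathbf j}^2\le B^2.$$
Delete the terms with $\omega_{\mathbf j}^{\gamma-\beta}>e^{2k}$. By (5) and Cauchy–Schwarz, this changes $p$ on $W_i$ by at most $e^{-2k}B\sqrt{k+1}$, which is exponentially small in $k$. What remains is a polynomial in $y$ with coefficient norm at most $Be^{2k\beta/(\gamma-\beta)}$.

Finally, $y=(v+v_0)/3$, where $v=(x-X_i)/h$ and $v_0=(X_i-\bar x)/h$ has norm at most $1$. A term of degree $l$ expands into $2^l$ terms in $v$, each with coefficient norm at most $3^{-l}$ times the original one. The substitution therefore at most doubles the coefficient norm.

For small $c_0$, the resulting polynomial belongs to $\mathcal P(\lceil\log n\rceil,n^{1/8})$. Use it on $V_i$, with bandwidth $h$, and use $0$ on the cells for which $\mu(W_i)=0$. Clipping does not increase the error, so
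$$\|f^*-\theta\|_\mu^2\lesssim r_n+e^{-\sqrt k}+n^{-1/8}\lesssim r_n.\qquad∎$$

Put $\rho_0=\rho-q^2/2$ and $\tau=1+q$. Define
$$R(f)=E\rho_0(Y-f(X)),\qquad R_n(f)=\frac1{n-M}\sum_{i>M}\frac{\delta_i\,\rho_0(T_i-f(X_i))}{G_n(T_i)}.$$
The estimator minimizes $R_n$. For $|f|\le1$, observations with $T_i>\tau$ contribute nothing to $R_n(f)$.

**Lemma 5.3.** *Under (H4), for $\varepsilon$ small enough, with probability at least $1-Ke^{-c\sqrt n}$,*
$$\sup_{f\in\mathcal F_n}|R_n(f)-R(f)|\lesssim\varepsilon+n^{-1/8}(\log n)^{3/2}.$$

*Proof.* We first control the weights. Let $S(t)=P(T\ge t)$ and $F_0(t)=P(T<t,\delta=0)$. Let $S_n,F_{0,n}$ be their empirical versions from the contaminated sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability,
$$\Delta_n:=\|S_n-S\|_\infty+\|F_{0,n}-F_0\|_\infty+1/n\lesssim\varepsilon+n^{-1/4}.$$
We may assume that $\Delta_n\le\kappa/4$.

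Even in the presence of ties, $(n-i+1)/n$ lies between $S_n(T_{(i)}+)$ and $S_n(T_{(i)})$. It is therefore within $\Delta_n$ of $S(T_{(i)})$. Expanding the logarithm gives, uniformly in $t\le\tau$,
$$-\log G_n(t)=\int_{(-\infty,t)}\frac{dF_{0,n}}S+O(\Delta_n)=\int_{(-\infty,t)}\frac{dF_0}S+O(\Delta_n).$$
The second equality follows by integration by parts, since $1/S$ is monotone and at most $1/\kappa$. The last integral equals $-\log G(t)$. Replacing $G_n$ by $G$ in $R_n$ thus costs $O(\Delta_n)$.

Let $\ell_f=\delta\rho_0(T-f(X))/G(T)$, taken to be $0$ for $T>\tau$. This loss is bounded and Lipschitz in $f(X)$. Since $E[\delta\mid X,Y]=G(Y)$, its mean under $P$ is $R(f)$. Its mean under $P_\varepsilon$ is therefore $R(f)+O(\varepsilon)$.

Now condition on the centres, and put $\pi_i=P_\varepsilon(X\in V_i)$. For one cell and one bandwidth, Cauchy–Schwarz bounds the normalized Rademacher average of the unclipped polynomials by a constant times $n^{1/8}\sqrt{\pi_i\log n/n}$. There are $O(\log n)$ bandwidths, and $\sum_i\sqrt{\pi_i}\le\sqrt M$.

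By symmetrization and contraction, the expected uniform deviation of the empirical means of $\ell_f$ is $\lesssim n^{-1/8}(\log n)^{3/2}$. By the bounded differences inequality, the uniform deviation exceeds its expectation by $n^{-1/8}$ with probability at most $e^{-cn^{3/4}}$. ∎

*End of the proof of Theorem 3.1.* The function $\rho(y)-y^2/2$ is concave. Hence
$$\Gamma_x(t+v)+\Gamma_x(t-v)-2\Gamma_x(t)\le v^2.$$
At the minimizer $t=\theta(x)$, this gives $\Gamma_x(t+v)-\Gamma_x(t)\le v^2$. Together with (H3), we obtain
$$\kappa\|\widehat\theta-\theta\|_\mu^2\le R(\widehat\theta)-R(\theta)\le\|f^*-\theta\|_\mu^2+2\sup_{\mathcal F_n}|R_n-R|.$$
Lemmas 5.2 and 5.3 complete the proof. ∎

### 5.3. Proof of Theorem 3.2

Random functions are also used for entropy lower bounds in [12]. Here we modify a Gaussian field so that its derivatives are bounded everywhere. Let $Z$ be the smooth centred Gaussian field on $\mathbb R^d$ with covariance $e^{-|x-y|^2/2}$.

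**Lemma 5.4.** *There is a random closed set $S\subset\mathbb R^d$, determined by $Z$, with $\mathbb P(x\notin S)\le e^{-d}$ for every $x$, and with the following property. For each realization there is a function $g$ such that*
$$g=Z/\sqrt d\ \text{ on }S,\qquad\|g\|_\infty+\|\nabla g\|_\infty+\operatorname{Lip}(\nabla g)\lesssim1 .$$

*Proof.* Put $F=Z/\sqrt d$ and
$$S=\Big\{x:\ |F(x)|+|\nabla F(x)|+\sup_{|y-x|\le1}\|\nabla^2F(y)\|_{\rm op}\le K\Big\}.$$
The spectral measure of $Z$ is $N(0,I_d)$. For unit vectors $v,v'$, it follows that $\partial_v^2Z(y)$ has variance $3$ and
$$\|\partial_v^2Z(y)-\partial_{v'}^2Z(y')\|_2\lesssim|v-v'|+|y-y'|.$$
Dudley's entropy bound gives $E\sup_{|y-x|\le1}\|\nabla^2Z(y)\|_{\rm op}\lesssim\sqrt d$.

Each of the three terms defining $S$ is therefore the supremum of a centred Gaussian process with variances at most $3/d$, and has expectation $\lesssim1$. Gaussian concentration gives $\mathbb P(x\notin S)\le e^{-d}$ for a large absolute $K$.

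Prescribe the values and gradients $(F,\nabla F)$ on $S$, and $(0,0)$ on $S'=\{x:\operatorname{dist}(x,S)\ge1\}$. These data satisfy (F4) with $L=3K$. For points at distance at least $1$, this follows from boundedness. Closer points lie both in $S'$, where the data vanish, or both in $S$, where Taylor's formula applies.

Let $g$ be the extension given by (F4). Every point is within distance $1$ of $S\cup S'$, so $g$ and $\nabla g$ are bounded by an absolute constant. ∎

*Proof of (a).* Let
$$\zeta(x)=\big(\langle x-EX,e_j\rangle/\sqrt{\lambda_j}\big)_{j\le d}.$$
This map is $\lambda_d^{-1/2}$-Lipschitz, and $\zeta(X)$ satisfies (F3). Let $\chi$ be the projection onto $[-3,3]$ if $s\le1$, and the identity if $s>1$. Put
$$\sigma=c\,\lambda_d^{s/2}d^{-\min(s,1)/2},\qquad\theta_Z=\sigma\chi(\sqrt d\,g\circ\zeta).$$
If $s\le1$, then
$$|\theta_Z(x)-\theta_Z(y)|\lesssim\sigma\min\big(1,\sqrt{d/\lambda_d}\,\|x-y\|\big).$$
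If $s>1$, then $\|\nabla\theta_Z\|\lesssim c\lambda_d^{(s-1)/2}$ and
$$\|\nabla\theta_Z(x)-\nabla\theta_Z(y)\|\lesssim c\lambda_d^{(s-1)/2}\min\big(1,\|x-y\|/\sqrt{\lambda_d}\big).$$
In both cases $|\theta_Z|\lesssim c$. Hence $\theta_Z\in\Theta_s$ for a small absolute $c$.

Consider the auxiliary experiment whose regression function is $\sigma\chi(Z\circ\zeta)$, with $Z$ independent of the covariates, errors and censoring times. Let $X_0$ be a new curve, and put $\zeta_i=\zeta(X_i)$. By (F3), the points $\zeta_0,\dots,\zeta_n$ are $c_1\sqrt d$-separated with probability at least $1-n^2e^{-d}$.

On this event, for large $K_0$, the off-diagonal covariances of $(Z(\zeta_i))_{0\le i\le n}$ are at most $1/(2n)$. The covariance matrix is then at least $I/2$. Given the covariates and $Z(\zeta_1),\dots,Z(\zeta_n)$, the variable $Z(\zeta_0)$ is therefore normal with variance at least $1/2$. The errors and censoring times carry no further information about it. It thus lies within $1/4$ of $\widetilde\theta(X_0)/\sigma$ with conditional probability at most $0.29$.

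Moreover, $\mathbb P(|Z(\zeta_0)|>3)<0.01$, and all the $\zeta_i$ belong to $S$ with probability at least $1-(n+1)e^{-d}$. For large $K_0$, the event
$$\big\{|\widetilde\theta(X_0)-\sigma\chi(Z(\zeta_0))|>\sigma/4\big\}\cap\{\zeta_0,\dots,\zeta_n\in S\}$$
consequently has probability at least $1/2$.

Fix a realization of $Z$ for which its conditional probability is at least $1/2$. On this event, the data and the target coincide with those generated by $\theta_Z$. The risk at $\theta_Z$ is thus at least $\sigma^2/32$. ∎

*Proof of (b).* Assume $\varepsilon>0$. Write $x_1=\langle x-EX,e_1\rangle$, and choose $t\ge0$ with $\mu(x_1>t)=\varepsilon$. Let $\psi$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small absolute $c$, both $\theta_0=0$ and $\theta_1(x)=c\,\psi(x_1-t)$ belong to $\Theta_s$. The Laplace tail gives
$$\|\theta_1\|_\mu^2\ge c^2e^{-\sqrt{2/\lambda_1}}\,\varepsilon .$$

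We finish with the two-point argument of [13]. The corresponding laws $P_0,P_1$ are at total variation distance at most $\varepsilon$. Hence $(1-\varepsilon)\max(P_0,P_1)$ has mass at most $1-\varepsilon^2$. Any probability that is at least this measure is an $\varepsilon$-contamination of both laws. Under it, every estimator has risk at least $\|\theta_1\|_\mu^2/4$ for one of the two targets. ∎

## 6. Conclusion

For log-concave curves with eigenvalues of order $j^{-\alpha}$, and in the range (H2), the optimal integrated squared error is $(\log n)^{-\alpha s-\min(s,1)}$. Under (H3) and (H4), a single trimmed local polynomial estimator attains this order from censored data, and contamination adds a term of order $\varepsilon$.

We have not treated $s>2$, the case $s>1$ with $\alpha\le3/2$, or non-Hilbert norms. The term $\varepsilon$ is proved optimal over the class of designs, not for each design. The results are asymptotic and are not supported here by simulations. Criterion (1) is nonconvex, and we make no claim about the cost of minimizing it.
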